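\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\tO}{\tilde O}

\title{Query-Optimal Quantum Apprenticeship Learning\\ for Sparse Transitions or Large Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In apprenticeship learning, an agent is given the feature expectations of an expert and must find a policy that matches them to within $\epsilon$. We study how many queries to the environment this takes. Suppose there are $S$ states, $A$ actions and $k\le SA$ features bounded in an arbitrary norm, the effective horizon is $\Gamma$, and every state-action pair has at most $B$ successors. We give a quantum algorithm that makes
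$\tO\big((\sqrt{SA(S+k)}+(S+k)\sqrt B)\,\Gamma^{3/2}/\epsilon\big)$
queries. For $\Gamma\ge2$ and $\epsilon/\Gamma$ below an absolute constant, we show that the first term is necessary in the $\ell_1$-norm, and in the $\ell_2$-norm if $k\le\Gamma^2/\epsilon^2$. In this range, the quantum query complexity is therefore determined up to logarithmic factors in all of $S,A,k,\Gamma,\epsilon$ whenever $B$ is bounded or $A\ge S+k$. We also show that the classical complexity in this range is $\tilde\Theta(SA\Gamma^3/\epsilon^2)$, with no condition on $A$ or $B$. Our bounds count queries, not running time.
\end{abstract}

\section{Introduction}
Many tasks are easier to demonstrate than to describe with a reward function. Apprenticeship learning~\cite{AN} takes advantage of this. The unknown reward is assumed to be a combination of known features, so a policy that collects the same features as an expert also collects the same reward. The standard algorithms find such a policy through inverse reinforcement learning. They guess a reward, solve a reinforcement learning problem for that guess, and repeat.

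Quantum computers speed up reinforcement learning when the environment can be simulated in superposition~\cite{WSKKR}. Ambainis and Lim~\cite{AL} brought this speedup to apprenticeship learning by accelerating each step of the standard loop. They gain a quadratic factor per iteration in the numbers of features and actions. The number of iterations stays the same, and the dependence on the horizon and the accuracy becomes much worse than in their classical algorithm. This leaves open how large the quantum advantage really is, and whether speedups in the different parameters can be had at the same time. We answer both questions in terms of queries, for environments with sparse transitions or many actions.

\subsection{Markov decision processes and apprenticeship learning}
We consider a Markov decision process (MDP) without rewards. It has a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $A\ge2$ actions, a known initial distribution $\cD$, a discount factor $\gamma\in[0,1)$ and unknown transition probabilities $p(s'|s,a)$. The effective horizon is $\Gamma=1/(1-\gamma)$. Every distribution $p(\cdot|s,a)$ is supported on at most $B$ states. The number $B$ is known but the supports are not, and $B=S$ is always allowed.

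Fix a norm $\|\cdot\|$ on $\mathbb R^k$ and feature vectors with $\|\phi(s,a)\|\le1$. The feature expectation of a policy $\pi$ is
\[
\mu(\pi)=\E\Big[\sum_{t\ge0}\gamma^t\phi(s^{(t)},a^{(t)})\ \Big|\ s^{(0)}\sim\cD,\ \pi\Big].
\]
Given $\mu_E=\mu(\pi_E)$ for an expert policy $\pi_E$ and an accuracy $\epsilon\in(0,\Gamma]$, \emph{apprenticeship learning} asks for a policy with $\|\mu(\pi)-\mu_E\|\le\epsilon$. Its value is then within $\epsilon$ of the expert's for every reward $w\cdot\phi$ whose dual norm satisfies $\|w\|_*\le1$. The papers~\cite{AN,AL} use the $\ell_2$-norm.

Our algorithms solve the more general \emph{target problem}. Given a nonempty compact convex set $\cT\subset\mathbb R^k$, they either output a stationary policy with $\operatorname{dist}(\mu(\pi),\cT)\le\epsilon$, or correctly report that no policy has $\mu(\pi)\in\cT$. Apprenticeship learning is the case $\cT=\{\mu_E\}$. If $\mu_E$ has only been estimated from demonstrations, one takes a ball around the estimate.

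\subsection{Our work}
Put $d=S+\min\{k,SA\}$ and $b=\min\{B,\Gamma^3/\epsilon^2\}$. Our main result (Theorem~\ref{thm:quantum}) is a quantum algorithm for the target problem that makes
\begin{equation}\label{eq:main}
\tO\Big(\big(\sqrt{SAd}+d\sqrt b\big)\frac{\Gamma^{3/2}}{\epsilon}\Big)
\end{equation}
queries. Its classical version makes $\tO(SA\Gamma^3/\epsilon^2)$ queries, whatever the norm and the number of features (Theorem~\ref{thm:classical}).

Theorem~\ref{thm:lower} gives lower bounds for $\gamma\ge1/2$ and $\epsilon\le c\Gamma$, where $c>0$ is an absolute constant. For the $\ell_1$-norm they match the classical bound and the first term of~\eqref{eq:main}. The same holds for the $\ell_2$-norm once $k$ is replaced by $\min\{k,\Gamma^2/\epsilon^2\}$ (Corollary~\ref{cor:euclid}). The first term dominates when $db=O(SA)$, and in particular when $B=O(1)$ or $A\ge S+k$. In these cases the optimal quantum and classical query counts $Q$ and $C$ satisfy
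\[
Q=\tilde\Theta\big(\sqrt{d\cdot C}\big).
\]
So quadratic speedups in the actions, the horizon and the accuracy hold simultaneously. Up to $S$ features come at no extra cost, and further features reduce the advantage. For dense transitions with few actions, our quantum bounds differ by the factor $\sqrt{db/(SA)}$, and we do not close this gap. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Total cost of apprenticeship learning in the $\ell_2$-norm, where $\kappa=\min\{k,SA,\Gamma^2/\epsilon^2\}$. The first two rows multiply the iteration count of~\cite{AL} by their time per iteration, with $\epsilon_{\rm RL}=\epsilon^2/2$. The other rows count queries. The lower bounds assume $\gamma\ge1/2$, $\epsilon\le c\Gamma$ and $B\ge2$.}\label{tab}
\begin{tabular}{ll}
\toprule
Result & Cost\\
\midrule
Classical algorithm of~\cite{AL} & $\tO\big(k(k+SA)\Gamma^{9}/\epsilon^{10}\big)$\\
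Quantum algorithm of~\cite{AL} & $\tO\big(k(\sqrt k+S\sqrt A)\Gamma^{18}/\epsilon^{27}\big)$\\
Classical, this work & $\tilde\Theta\big(SA\Gamma^3/\epsilon^2\big)$\\
Quantum upper bound, this work & $\tO\big((\sqrt{SA(S+\kappa)}+(S+\kappa)\sqrt b)\Gamma^{3/2}/\epsilon\big)$\\
Quantum lower bound, this work & $\Omega\big(\sqrt{SA(S+\kappa)}\,\Gamma^{3/2}/\epsilon\big)$\\
\bottomrule
\end{tabular}
\end{table}

The freedom in the norm covers a case of the nonlinear rewards that~\cite{AL} ask about. Let $\phi(s,a)$ be the indicator vector of $s$ and use the $\ell_1$-norm. The output then matches the expert on \emph{every} reward $\mathcal S\to[-1,1]$. Since $d=2S$, the bound~\eqref{eq:main} has the same order as for a single feature.

Our algorithm never solves a reinforcement learning problem. It runs one cutting-plane method over rewards and value functions together, and makes only $\tO(d)$ cuts. The difficulty is to find them. A full-precision Grover search for each cut would cost a factor $d\sqrt{SA}$ in place of $\sqrt{SAd}$. We instead test constraints on averages of iterates over dyadic blocks of time, with short blocks tested at low precision. A constraint that fails tests becomes more likely to be stored. Because the whole run is described by its $\tO(d)$ cuts, a compression argument shows that $\tO(d)$ stored constraints keep all the others under control. A quadratic term in every constraint absorbs the estimation errors and produces the exponent $3/2$.

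Section~\ref{sec:prelim} describes the model and related work. Section~\ref{sec:alg} gives the algorithm and proves its convergence. Sections~\ref{sec:classical} and~\ref{sec:quantum} implement it classically and quantumly. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. We index the $n=SA$ state-action pairs by $i\in[n]$, and write $p_i$ and $\phi_i$ for their transition distributions and features. The failure probability is $\delta\in(0,1/2)$. The notation $\tO$ hides polylogarithmic factors in $S$, $A$, $\Gamma$, $\Gamma/\epsilon$ and $1/\delta$. Subroutines are run with error probability $\eta$, a sufficiently small inverse polynomial in these quantities.

The occupancy measure of a policy is $\nu_i=(1-\gamma)\sum_t\gamma^t\Pr[(s^{(t)},a^{(t)})=i]$. It is a probability vector, it satisfies $\sum_i\nu_i\phi_i=(1-\gamma)\mu(\pi)$, and telescoping gives
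\begin{equation}\label{eq:flow}
\sum_{i=(s,a)}\nu_i\,\big(V(s)-\gamma\,p_i\cdot V\big)=(1-\gamma)\,\cD\cdot V\qquad\text{for all }V\in\mathbb R^{\mathcal S}.
\end{equation}

\subsection{Computational model}
A classical query to a pair $i$ returns $\phi_i$ or a fresh sample from $p_i$. A quantum query applies one of the oracles of~\cite{AL},
\[
\mathcal O_P:\ket i\ket0\mapsto\ket i\sum_{s'}\sqrt{p_i(s')}\ket{s'},\qquad
\mathcal O_\Phi:\ket i\ket{\bar0}\mapsto\ket i\ket{\phi_i},
\]
or its inverse, possibly controlled. As in~\cite{AL}, we ignore the finite precision of real numbers. Computation that makes no queries is free. The output is a classical description of a policy. The expert enters only through $\mu_E$, and we do not count the cost of estimating this vector.

\subsection{Related work}
Abbeel and Ng~\cite{AN} introduced apprenticeship learning by feature matching. Syed, Bowling and Schapire~\cite{SBS} wrote it as a linear program over occupancy measures, and we work with the dual of such a program. Kamoutsi, Banjac and Lygeros~\cite{KBL} applied stochastic mirror descent to it under a generative model. Miryoosefi and Jin~\cite{MJ} approached convex targets through reward-free exploration. The classical rate $SA\Gamma^3/\epsilon^2$ is known to be optimal for one reward~\cite{AMK,LWCC}, and for one reward with one approximate constraint~\cite{VYS}. We know of no earlier proof of it for arbitrarily many features.

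In the quantum setting, Wang et al.~\cite{WSKKR} optimize one reward with $\tO(S\sqrt A\,\Gamma^3/\epsilon)$ queries and prove the lower bound $\Omega(S\sqrt A\,\Gamma^{3/2}/\epsilon)$. The latter expression is quoted in~\cite{AL} as an upper bound; we do not use it. Doriguello~\cite{Dor} gives improved algorithms for one reward. Apers and Gribling~\cite{AG} obtain a square-root dependence on the number of constraints for linear programs whose rows can be read exactly. Our rows can only be sampled.

Several ingredients of our proof are borrowed. Sampling constraints with weights that double upon violation is due to Clarkson~\cite{Cla}, and Assadi~\cite{Ass} used it for approximate optimization. The union bound over short descriptions is the compression argument of Littlestone and Warmuth~\cite{LW}. Cutting at a centroid is the classical center-of-gravity method. Lin and Lin~\cite{LL} showed that algorithms which are rarely surprised have square-root quantum speedups. Dyadic decompositions of the iterates appear in recent work on matrix games~\cite{KOS}. Lemma~\ref{lem:dual}(b) is a dual form of the total variance argument of~\cite{AMK}. Lemma~\ref{lem:qestimate} uses Jordan's gradient algorithm~\cite{Jor}, together with the tomography and random-shift ideas of van Apeldoorn et al.~\cite{ACGN}. The lower bounds combine instances like those of~\cite{AMK,WSKKR} with the adversary method~\cite{Amb}.

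\section{Apprenticeship learning via inverse reinforcement learning}\label{sec:alg}
Let $\alpha=\epsilon/\Gamma\in(0,1]$ and $\Delta=\alpha^2/(80\Gamma)$. We may assume $k\le n$. Otherwise we read all features with $n$ queries, replace $\mathbb R^k$ by their span, and intersect $\cT$ with the span; an empty intersection means that the target is unreachable. Thus $d=S+k\le2n$.

The algorithm works with pairs $v=(w,V)$ of a reward vector and a normalized value function, in the convex body
\[
\cK=\Big\{(w,V):\ \|w\|_*\le1,\ \ \|V\|_\infty\le2,\ \ \cD\cdot V\le(1-\gamma)\min_{\mu\in\cT}w\cdot\mu-\frac\alpha2\Big\}\subset\mathbb R^d.
\]
For $i=(s,a)$, define the scaled Bellman error and its first two moments by
\[
x_i(v,s')=\frac\alpha{40}\big((1-\gamma)w\cdot\phi_i+\gamma V(s')-V(s)\big),\qquad
m_i(v)=\E_{s'\sim p_i}[x_i],\qquad q_i(v)=\E_{s'\sim p_i}[x_i^2].
\]
The function $x_i$ is linear in $v$, and $|x_i|\le1/10$ on $\cK$. We also put $g_i=m_i+q_i/2$.

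\begin{lemma}[Certificates]\label{lem:dual}
\leavevmode
\begin{enumerate}
\item[(a)] If some $v\in\cK$ has $m_i(v)<\Delta$ for all $i$, then no policy has $\mu(\pi)\in\cT$.
\item[(b)] Let $\lambda\in\mathbb R^n_{\ge0}$ satisfy $\sum_i\lambda_i(m_i+2q_i)(v)>0$ for all $v\in\cK$. Let $\pi(a|s)$ be proportional to $\lambda_{(s,a)}$, and arbitrary at states where all these weights vanish. Then $\operatorname{dist}(\mu(\pi),\cT)\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\mu(\pi)\in\cT$ and $\nu$ is the occupancy measure of $\pi$, then~\eqref{eq:flow} gives
\[
\sum_i\nu_im_i(v)=\frac{\alpha}{40\Gamma}\big((1-\gamma)w\cdot\mu(\pi)-\cD\cdot V\big)\ge\Delta .
\]

(b) Suppose the distance exceeds $\epsilon$. By separation, there is $w$ with $\|w\|_*\le1$ and $w\cdot\mu(\pi)<\min_{\mu\in\cT}w\cdot\mu-\epsilon$. Let $U$ be $1-\gamma$ times the value function of $\pi$ for the reward $w\cdot\phi$, so that $\|U\|_\infty\le1$. Put $\beta=\alpha/4$ and $V=U+\beta(2-U^2)$. Since $U\le V\le U+\alpha/2$, the point $v=(w,V)$ lies in $\cK$.

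Fix a state $s$, draw $a\sim\pi(\cdot|s)$ and $s'\sim p_{(s,a)}$, and write $r=w\cdot\phi(s,a)$. The variable $z=(1-\gamma)r+\gamma U(s')-U(s)$ has mean zero, and $|U(s)+z|\le1$. We have
\[
(U(s)+z)^2=\gamma U(s')^2+e,\qquad e=(1-\gamma)\big(r^2-\gamma(r-U(s'))^2\big)\in[-4/\Gamma,\,1/\Gamma].
\]
Hence $h=(40/\alpha)\,x_{(s,a)}(v,s')$ equals $z+\beta\big(U(s)^2-(U(s)+z)^2+e-2/\Gamma\big)$. It follows that
\[
\E h\le-\beta\big(\E z^2+1/\Gamma\big),\qquad |h|\le(1+2\beta)|z|+6\beta/\Gamma\le\tfrac32\big(|z|+1/\Gamma\big).
\]
So $\E h^2\le\frac92(\E z^2+1/\Gamma)$, and $\E[h+\frac\alpha{20}h^2]\le0$. This says that $\sum_a\pi(a|s)(m_{(s,a)}+2q_{(s,a)})(v)\le0$. Summing over $s$ with weights $\sum_a\lambda_{(s,a)}$ contradicts the hypothesis.
\end{proof}

\paragraph{Estimates.}
For an integer $K$, a \emph{$K$-estimate} of a distribution $p$ is a random vector $\hat p\ge0$ with $\|\hat p\|_1\le3$ such that
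\begin{equation}\label{eq:est}
\E\exp\big(K(\hat p-p)\cdot f\big)\le\exp\big(K\,p\cdot f^2\big)\qquad\text{for all }f\in[-1,1]^{\mathcal S}.
\end{equation}
A $K$-estimate of $p_i$ defines a known convex function $\hat g(v)=\sum_{s'}\hat p(s')\,(x_i+x_i^2)(v,s')$. Take $f=\pm(x_i+x_i^2)/4$ in~\eqref{eq:est}, for which $p_i\cdot f^2\le q_i/8$. For every fixed $v\in\cK$ this gives
\begin{equation}\label{eq:mgf}
\E\, e^{\frac K4(g_i-\hat g)(v)}\le1,\qquad \E\, e^{\frac K4(\hat g-m_i-2q_i)(v)}\le1 .
\end{equation}

\paragraph{Parameters.}
Let $C_0$ be a sufficiently large absolute constant, and set
\begin{gather*}
J=\lceil\log_2n\rceil,\qquad \ell=\lfloor\log_2d\rfloor+1,\qquad \Lambda=2\ell+3,\qquad Y=(J+1)\Lambda,\qquad \rho=\frac{\Delta}{8Y+8},\\
M=\Big\lceil25d\ln\frac{100}\rho\Big\rceil,\qquad R=\Big\lceil C_0M\ln\frac{nM}\delta\Big\rceil,\qquad R'=4(J+1)R,\qquad K=\Big\lceil\frac{150R'}{M\rho}\Big\rceil .
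\end{gather*}
Let $T$ be the largest power of two not exceeding $\min\{d,1/\rho\}$, and let $\tau=2T\rho\le2$. Thus $Y=\tO(1)$, the numbers $M,R,R',T$ are $\tO(d)$, and $K$ and $1/\rho$ are $\tO(\Gamma^3/\epsilon^2)$.

\paragraph{Tickets.}
Each pair $i$ owns \emph{tickets} $(i,j,r)$, where $j\in\{0,\dots,J\}$ is the \emph{level} and $r\in[R]$. Each such ticket is \emph{marked} independently with probability $2^{j-J}$. The pair also owns $M$ \emph{spare} tickets. Every ticket carries its own independent $K$-estimate of $p_i$. The algorithm knows the marks, but it sees an estimate, and pays for it, only when it \emph{opens} the ticket. To \emph{use} an open ticket is to add $\hat g_+/\rho$ to a convex penalty function $F$. This is a soft version of cutting away the points with $\hat g>0$.

\paragraph{Tests.}
A \emph{test} is a fixed randomized or quantum procedure that takes a pair $i$ and a list $(c_t)_{t\in I}$ of points of $\cK$. It \emph{fires} with a probability $a_{i,I}$ that satisfies
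\begin{equation}\label{eq:test}
a_{i,I}\ge1-\eta\ \text{ if }\ \sum_{t\in I}m_i(c_t)\ge2\tau,\qquad\quad
a_{i,I}\le\eta\ \text{ if }\ \sum_{t\in I}g_i(c_t)\le\tau .
\end{equation}
The algorithm accepts points $c_1,c_2,\dots$ one at a time. A \emph{block} is a dyadic interval $\{u2^l+1,\dots,(u+1)2^l\}\subseteq[T]$. There are fewer than $2T$ blocks, of at most $\ell$ different lengths. The \emph{score} of $i$ at time $t$ is
\[
y_i(t)=\sum_{\text{blocks }I\subseteq[t]}a_{i,I}.
\]
Scores are sums of probabilities, not of outcomes, so the accepted points determine them.

We need two subroutines, which Sections~\ref{sec:classical} and~\ref{sec:quantum} implement.
\begin{itemize}
\item \textsc{Search}$(c)$ returns a pair with $g_i(c)>\tau$, or returns nothing. In the latter case $m_i(c)<2\tau$ for all $i$.
\item \textsc{Monitor}$(t)$ opens only marked tickets $(i,j,r)$ with $y_i(t)\ge j\Lambda$. After the call, every marked ticket with $y_i(t)\ge j\Lambda+2$ is open.
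\end{itemize}

\begin{algorithm}[h]
\caption{Apprenticeship learning algorithm}\label{alg}
\begin{algorithmic}[1]
\State Draw the marks and open all marked tickets of level $0$. Set $F=0$ and $t=0$.
\While{fewer than $M$ tickets have been used}
\State Let $c$ be the mean of the density proportional to $e^{-F}$ on $\cK$.
\If{an open unused ticket has $\hat g(c)\ge\rho$}\label{line:check}
\State Use one such ticket.
\ElsIf{\textsc{Search}$(c)$ returns a pair $i$}
\State Open a new spare ticket of $i$ and use it.
\Else
\State Accept $c$: set $t=t+1$ and $c_t=c$.
\State If $t=T$, stop and report that $\cT$ is unreachable. Otherwise call \textsc{Monitor}$(t)$.
\EndIf
\EndWhile
\State Let $\hat g_1,\dots,\hat g_M$ belong to the used tickets. Find $\theta\in[0,1]^M$ maximizing $\min_{v\in\cK}\sum_r\theta_r\hat g_r(v)$.
\State Let $\lambda_i$ be the sum of $\theta_r$ over the used tickets of $i$. Output $\pi(a|s)\propto\lambda_{(s,a)}$.
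\end{algorithmic}
\end{algorithm}

The central step of the analysis shows that scores stay small, although few tickets are opened.

\begin{lemma}[Few tickets suffice]\label{lem:net}
With probability at least $1-\delta/4$ over the marks and estimates, the following holds throughout the run, as long as all earlier calls to \textsc{Monitor} were correct. Every score is less than $Y$, and at most $3(J+1)R$ marked tickets $(i,j,r)$ satisfy $y_i(t)\ge j\Lambda$. In particular, at most $R'$ tickets are opened.
\end{lemma}
\begin{proof}
A \emph{history} is a word whose letters are at most $M$ distinct tickets and at most $T$ copies of the letter ``accept''. Every initial part of a run has a history, which lists its uses and acceptances in order.

Fix a history, and condition on the estimates of the tickets that occur in it. This determines the successive penalty functions, hence the points $c_t$ and all scores. The marks and estimates of all other tickets remain independent. Let $Z_j$ be the set of pairs whose score at the end of the history is at least $j\Lambda$.

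Let $0\le j\le J$ and $i\in Z_{j+1}$, and let $t^*$ be the first time with $y_i(t^*)\ge j\Lambda+2$. At most $\ell$ blocks end at $t^*$, so $y_i(t^*)<j\Lambda+2+\ell$. At most $\ell$ blocks contain both $t^*$ and $t^*+1$. The blocks that begin after $t^*$ therefore contribute more than $\Lambda-2-2\ell=1$ to the final score. One of them has $a_{i,I}>1/(2T)\ge\eta$. By~\eqref{eq:test}, there is a time $t_{i,j}>t^*$ with
\[
g_i(c_{t_{i,j}})>\tau/T=2\rho .
\]
We take the first such time. Call a ticket $(i,j,r)$ with $i\in Z_{j+1}$ \emph{blocking} if it does not occur in the history, is marked, and has $\hat g(c_{t_{i,j}})\ge\rho$. By~\eqref{eq:mgf}, the last condition fails with probability at most $e^{-K\rho/4}\le1/2$. We make two observations.
\begin{enumerate}
\item[(i)] Suppose $|Z_{j+1}|>2^{J-j-1}$. At least $R|Z_{j+1}|-M\ge R|Z_{j+1}|/2$ tickets of level $j$ belong to $Z_{j+1}$ and do not occur in the history. Each is blocking independently with probability at least $2^{j-J-1}$. So a blocking ticket exists, except with probability $e^{-R/8}$.
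\item[(ii)] Suppose $|Z_j|\le2^{J-j}$. By the Chernoff bound, at most $2R+M\le3R$ marked tickets of level $j$ belong to $Z_j$, except with probability $e^{-R/3}$.
\end{enumerate}
There are at most $(n(J+2)R+2)^{M+T}$ histories, and $T\le M$. For large $C_0$, a union bound shows that (i) and (ii) hold for all histories and all $j$ with probability at least $1-\delta/4$.

Now consider the history of the actual run. A blocking ticket would have been open after \textsc{Monitor}$(t^*)$ and would not have been used. Line~\ref{line:check} would then have prevented the acceptance of $c_{t_{i,j}}$. So there is no blocking ticket. By (i) and $|Z_0|=n\le 2^J$, we get $|Z_j|\le2^{J-j}$ for $0\le j\le J+1$. In particular $Z_{J+1}$ is empty, which bounds the scores. Observation (ii) bounds the number of marked tickets, and at most $M\le R$ spare tickets are opened.
\end{proof}

Progress is measured by the integral of $e^{-F}$.

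\begin{fact}[\cite{LV}]\label{fact:grunbaum}
Under a log-concave probability density, every halfspace that contains the mean has probability at least $1/e$.
\end{fact}

\begin{lemma}[Improvement per cut]\label{lem:cut}
Using a ticket with $\hat g(c)\ge\rho$ multiplies $\int_\cK e^{-F}$ by at most $e^{-1/4}$.
\end{lemma}
\begin{proof}
The convex function $\hat g$ lies above its tangent plane at $c$, so $\hat g\ge\rho$ on a halfspace containing $c$. There the integrand shrinks by a factor of at least $e$, and it grows nowhere. By Fact~\ref{fact:grunbaum}, the ratio of the integrals is at most $1-e^{-1}(1-e^{-1})<e^{-1/4}$.
\end{proof}

\begin{theorem}[Convergence guarantee of Algorithm~\ref{alg}]\label{thm:conv}
Algorithm~\ref{alg} stops after at most $M+T=\tO(d)$ iterations. Outside an event of probability $3\delta/4$, if its subroutine calls are correct, then it opens at most $R'$ tickets and solves the target problem.
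\end{theorem}
\begin{proof}
Every iteration uses a ticket or accepts a point. Assume the event of Lemma~\ref{lem:net}.

\emph{Suppose the algorithm reports that $\cT$ is unreachable.} Fix $i$, and call a block \emph{hot} if $\sum_{t\in I}m_i(c_t)\ge2\tau$. Each hot block adds at least $1/2$ to $y_i(T)<Y$, so there are fewer than $2Y$ of them. No block of length one is hot, because \textsc{Search} returned nothing. Starting from $[T]$ and repeatedly halving hot blocks, we partition $[T]$ into at most $2Y+1$ blocks that are not hot. The average $\bar c\in\cK$ of the accepted points therefore has
\[
m_i(\bar c)<2\tau(2Y+1)/T=4\rho(2Y+1)<\Delta .
\]
This holds for all $i$, so the report is correct by Lemma~\ref{lem:dual}(a).

\emph{Suppose the algorithm uses $M$ tickets.} A spare ticket is opened at a point with $g_i(c)>\tau\ge2\rho$. By~\eqref{eq:mgf}, all spare tickets have $\hat g(c)\ge\rho$ when used, except with probability $Me^{-K\rho/4}\le\delta/4$. Write $\E_v$ for the average over $\cK$. Lemma~\ref{lem:cut} then gives $\E_ve^{-F(v)}\le e^{-M/4}$.

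Let $\iota=\rho/100$. For any $v_0\in\cK$, the set $(1-\iota)v_0+\iota\cK$ has an $\iota^d$ fraction of the volume of $\cK$. On this set, each $x_i$ is within $\iota/5$ of its value at $v_0$. Hence each $\hat g$ and each $m_i+2q_i$ is within $\iota$ of its value at $v_0$. It follows that $\iota^de^{-F(v_0)-M/100}\le e^{-M/4}$. Since $d\ln(1/\iota)\le M/25$, we get $F(v_0)\ge M/5$. Now $\rho F=\max_{\theta\in[0,1]^M}\sum_r\theta_r\hat g_r$, so by the minimax theorem the chosen $\theta$ satisfies
\begin{equation}\label{eq:theta}
\sum_r\theta_r\hat g_r(v)\ge\rho M/5\qquad\text{for all }v\in\cK .
\end{equation}

It remains to remove the estimation errors. For a ticket of $i$, put $\xi=(\hat g-m_i-2q_i)_+$, and let $\Xi$ be the sum of $\xi$ over the used tickets. When a ticket is opened, its estimate is independent of the past. For fixed $v$, \eqref{eq:mgf} therefore bounds the conditional mean of $e^{K\xi(v)/4}$ by $2$. The product of these factors over the first $R'$ opened tickets has mean at most $2^{R'}$, and it is at least $e^{K\Xi(v)/4}$. By Markov's inequality,
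\[
\E_ve^{K\Xi(v)/4}\le2^{R'}\cdot4/\delta
\]
except with probability $\delta/4$. The same volume argument then gives, for every $v_0\in\cK$,
\[
\Xi(v_0)\le2M\iota+\frac4K\Big(R'+\ln\frac4\delta+d\ln\frac1\iota\Big)\le\frac{\rho M}{50}+\frac{12R'}K\le\frac{\rho M}{10}.
\]
Together with~\eqref{eq:theta} and $0\le\theta_r\le1$, this yields $\sum_i\lambda_i(m_i+2q_i)\ge\rho M/10>0$ on $\cK$. Lemma~\ref{lem:dual}(b) completes the proof.
\end{proof}

\section{Classical apprenticeship learning}\label{sec:classical}
We first implement Algorithm~\ref{alg} with classical queries. This gives the baseline for the quantum speedup.

\subsection{Classical subroutines}
\begin{fact}[Median of means]\label{fact:mom}
Let $N\ge1$. From $O(N^2\log(1/\eta))$ samples of a real random variable $Z$, one can estimate $\E Z$ to within $\sqrt{\E Z^2}/N$ with probability $1-\eta$, without knowing $\E Z^2$.
\end{fact}

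\begin{lemma}\label{lem:test}
A test satisfying~\eqref{eq:test} can be run with $\tO(|I|/\tau)$ classical queries. A $K$-estimate can be drawn with $K$ classical queries.
\end{lemma}
\begin{proof}
Let $Z=(x_i+x_i^2/4)(c_t,s')$, where $t$ is uniform in $I$ and $s'\sim p_i$. Let $\bar m$ and $\bar q$ be the averages of $m_i(c_t)$ and $q_i(c_t)$ over $I$. Then $\E Z=\bar m+\bar q/4$ and $\E Z^2\le2\bar q$. With $N^2=5|I|/\tau$, the error in Fact~\ref{fact:mom} is at most
\[
\sqrt{2\bar q}/N\le\bar q/4+2/N^2=\bar q/4+0.4\,\tau/|I| .
\]
The test fires if the estimate is at least $1.5\,\tau/|I|$, and~\eqref{eq:test} follows.

The empirical distribution of $K$ samples satisfies~\eqref{eq:est}, because $e^f\le1+f+f^2$ for $|f|\le1$.
\end{proof}

\subsection{Classical apprenticeship learning algorithm}
In both implementations we stop the algorithm if it exceeds the stated number of queries. This happens only on the failure events that we already count.

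\begin{theorem}\label{thm:classical}
For every norm with $\|\phi_i\|\le1$ and every $\epsilon\in(0,\Gamma]$, the target problem can be solved with probability $1-\delta$ using $\tO(SA\Gamma^3/\epsilon^2)$ classical queries.
\end{theorem}
\begin{proof}
Opening tickets costs $O(R'K)=\tO(n/\rho)$.

If $\tau\ge1$, then \textsc{Search} may always return nothing, since $m_i\le1/10$. Otherwise the definition of $T$ gives $T>d/2$, so $\tau>d\rho$. In that case \textsc{Search} tests every pair on the single point $c$ and returns one whose test fires. All $\tO(d)$ calls together cost $\tO(dn/\tau)=\tO(n/\rho)$.

For \textsc{Monitor}, we run the test $L$ times on every pair and every newly completed block. Let $f_i(t)$ be the number of these runs that have fired for $i$. Revealing the runs one by one, $f_i/L-y_i$ is a martingale with increments at most $1/L$. Its total conditional variance is at most $Y/L$ while $y_i<Y$. By Freedman's inequality~\cite{Fre}, for $L=O(Y\log(1/\eta))$ it stays in $[-1/2,1/2]$ with probability $1-\eta$. We open the marked tickets $(i,j,r)$ with $f_i(t)/L-1/2\ge j\Lambda$. The cost is $\tO(n\sum_I|I|/\tau)=\tO(n/\rho)$.

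All calls are correct except with probability $\delta/4$, so Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Quantum algorithm}\label{sec:quantum}
We now give quantum implementations of the estimates, the tests, \textsc{Search} and \textsc{Monitor}.

\subsection{Quantum subroutines}
By a \emph{procedure} we mean a quantum circuit with all measurements deferred. A \emph{use} is one application of the circuit or its inverse, possibly controlled.

\begin{fact}[\cite{KO}]\label{fact:ko}
If $Z$ is the output of a procedure, the guarantee of Fact~\ref{fact:mom} can be achieved with $O(N\log(1/\eta))$ uses.
\end{fact}

By the proof of Lemma~\ref{lem:test}, a test therefore costs $\tO(\sqrt{|I|/\tau})$ quantum queries.

\begin{fact}[\cite{CHJ}]\label{fact:chj}
If a procedure outputs a random vector $Z\in\mathbb R^{\mathcal S}$ and $N\ge1$, then $\tO(N)$ uses give an estimate of $\E Z$ with $\ell_\infty$-error at most $\sqrt{\E\|Z\|_2^2}/N$, with probability $1-\eta$.
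\end{fact}

\begin{fact}[\cite{GSLW}]\label{fact:qsvt}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] Suppose a procedure prepares $\ket\psi$, and a known projector $\Pi$ has $N\|\Pi\ket\psi\|\le1/2$. With $O(N\log(N/\eta))$ uses, one can prepare a state whose flagged component is within $\eta$ of $N\Pi\ket\psi$.
\item[(b)] Suppose a Hermitian matrix $H$ is the top left block of a unitary. With $O(N+\log(1/\eta))$ uses of that unitary, one can implement $e^{\mathrm iNH}$ with error $\eta$.
\end{enumerate}
\end{fact}

The next lemma is amplitude amplification in a form that keeps track of individual outcomes.

\begin{lemma}\label{lem:amp}
Suppose a procedure returns outcome $o$ with probability $z_o$, and returns nothing with probability $1-z$, where $z=\sum_oz_o$. Let $H\ge1$. With $\tO(\sqrt H)$ uses and probability $1-\eta$, we can find a number $h=\Theta(\min\{H,1/z\})$ and an amplified procedure. The latter makes $O(\sqrt h)$ uses and returns each $o$ with probability between $hz_o/3$ and $hz_o$.
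\end{lemma}
\begin{proof}
Let $\vartheta=\arcsin\sqrt z$. Amplitude estimation~\cite{BHMT} gives $\tilde\vartheta\in[\vartheta,\pi/2]$ with $\tilde\vartheta=\Theta(\vartheta+H^{-1/2})$. Let $r$ be the largest odd integer with $r\tilde\vartheta\le\pi/2$, and put $h=r^2$. Performing $(r-1)/2$ Grover iterations multiplies every $z_o$ by $\sin^2(r\vartheta)/\sin^2\vartheta\in[4h/\pi^2,h]$.
\end{proof}

We also need a quantum replacement for $K$ classical samples. A coordinatewise error bound would not be enough, because~\eqref{eq:est} requires the errors of different coordinates to cancel.

\begin{lemma}[Quantum estimates]\label{lem:qestimate}
With $\tO(\sqrt{K\min\{B,K\}})$ queries, one can draw a vector whose distribution is within $\eta$ in total variation of that of a $K$-estimate of $p=p_i$.
\end{lemma}
\begin{proof}
If $K\le16B$, take $K$ classical samples. Assume $K>16B$. We run each step below with error $\eta/\operatorname{poly}(S,K,1/\eta)$ and analyze the ideal steps.

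\emph{Step 1: separating heavy and light states.} Start with $U=\emptyset$ and $u=1$. We maintain that $p(s)\le u$ for $s\notin U$. Let $Z$ be the indicator vector of a sample from $p$, set to zero if the sample lies in $U$. Then $\E\|Z\|_2^2\le Bu$. By Fact~\ref{fact:chj}, $\tO(\sqrt{B/u})$ queries estimate every $p(s)$ with $s\notin U$ to within $u/8$. Add to $U$ the states with estimate at least $3u/8$; these have $p(s)\ge u/4$, and the others have $p(s)\le u/2$. Halve $u$, and repeat while $u\ge4/K$. At the end, $p\ge1/K$ on $U$, $p<4/K$ off $U$, and $|U|\le B$. We condition on $U$.

\emph{Step 2: light states.} Their total probability is at most $4B/K$. Apply Fact~\ref{fact:qsvt}(a) with $N^2=K/(16B)$ and measure. This returns each $s\notin U$ with probability $N^2p(s)$, and otherwise nothing. Repeat $16B$ times, and let $\hat p(s)$ be the number of occurrences of $s$ divided by $K$. These entries sum to at most $1$, and
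\[
\E\exp\Big(K\sum_{s\notin U}\hat p(s)f(s)\Big)=\Big(1+N^2\sum_{s\notin U}p(s)\big(e^{f(s)}-1\big)\Big)^{16B}\le\exp\Big(K\sum_{s\notin U}p(s)\big(f(s)+f(s)^2\big)\Big).
\]

\emph{Step 3: heavy states.} Let $\zeta=1/(3\sqrt K)$ and $N_0=\lceil100/\zeta\rceil$. For $j\in\{0,\dots,N_0-1\}^U$, the vector $j/(N_0\sqrt B)$ has $\ell_2$-norm at most $1$. Extend it by one extra coordinate to a unit vector $\chi_j$. Querying $\mathcal O_P$ and then undoing a preparation of $\chi_j$, controlled on $j$, is a unitary whose top left block is the diagonal matrix with entries $j\cdot\sqrt p/(N_0\sqrt B)$. By Fact~\ref{fact:qsvt}(b), we can apply $\ket j\mapsto e^{\mathrm i\,j\cdot\sqrt p}\ket j$ with $\tO(\sqrt{KB})$ queries.

Apply this map to the uniform superposition, together with known phases $e^{\mathrm i\,j\cdot\vartheta}$, where $\vartheta$ is uniform in $[0,2\pi)^U$. The result is a product state over $s\in U$. Measure each factor in the Fourier basis and subtract $\vartheta(s)$. This gives estimates of the angles $\sqrt{p(s)}$. Their errors modulo $2\pi$ are independent, each with the symmetric density
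\[
e\mapsto\frac{\sin^2(N_0e/2)}{2\pi N_0\sin^2(e/2)} .
\]
An error exceeds $\zeta/3$ in absolute value with probability at most $3\pi/(N_0\zeta)<0.1$.

Repeat $\tO(1)$ times, and condition on the likely event that, for every $s$, more than half of the errors are at most $\zeta/3$. For each $s$, select the first estimate that is within $2\zeta/3$ of more than half of the estimates. Such an estimate exists, and its error is at most $\zeta$. The conditioning and the selection act on each $s$ separately and respect a change of sign of all its errors. So the selected errors are still independent and symmetric.

Do all of this twice, and let $\hat p(s)$ be the product of the two estimates. The $\hat p(s)$ are independent with mean $p(s)$. Since $\sqrt{p(s)}\ge3\zeta$,
\[
|\hat p(s)-p(s)|\le2\zeta\sqrt{p(s)}+\zeta^2\le\sqrt{p(s)/K}\le p(s).
\]
Hence $0\le\hat p(s)\le2p(s)$, and Hoeffding's lemma gives $\E e^{K(\hat p(s)-p(s))f(s)}\le e^{Kp(s)f(s)^2/2}$. Multiplying these bounds with the one from Step 2 proves~\eqref{eq:est}. Each step costs $\tO(\sqrt{KB})$ queries.
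\end{proof}

\subsection{Quantum algorithm for apprenticeship learning}
A quantum algorithm cannot afford to store the scores of all pairs, so it must recompute a score whenever it needs one. This is expensive. Our \textsc{Monitor} therefore first amplifies the pairs whose test fires on the latest block, and computes scores only for those.

\begin{theorem}\label{thm:quantum}
For every norm with $\|\phi_i\|\le1$ and every $\epsilon\in(0,\Gamma]$, the target problem can be solved with probability $1-\delta$ using
\[
\tO\Big(\big(\sqrt{SAd}+d\sqrt b\big)\frac{\Gamma^{3/2}}\epsilon\Big)
\]
quantum queries, where $d=S+\min\{k,SA\}$ and $b=\min\{B,\Gamma^3/\epsilon^2\}$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:net}, up to the first failure of a subroutine. In particular, all scores are less than $Y$.

\emph{Tickets.} By Lemma~\ref{lem:qestimate}, opening $R'$ tickets costs $\tO(d\sqrt{b/\rho})$. The results can be coupled to agree with exact $K$-estimates, except with probability $R'\eta$.

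\emph{Search.} As in Theorem~\ref{thm:classical}, we may assume $\tau>d\rho$. Consider the procedure that draws a uniform pair and returns it if its test on $c$ fires. Amplify it by Lemma~\ref{lem:amp} with $H=n$, and run the result $O(\log(1/\eta))$ times. If some $m_i(c)\ge2\tau$, then $z\ge1/(2n)$, and a pair is returned with probability $1-O(\eta)$. A pair with $g_i(c)\le\tau$ is returned with probability $\tO(n\eta)$. All $\tO(d)$ calls together cost $\tO(d\sqrt{n/\tau})=\tO(\sqrt{nd/\rho})$.

\emph{Computing a score.} Fix $i$ and a block length $2^l$, and let $T_l=T/2^l$. Draw one of the $T_l$ blocks of this length uniformly, and test it if it is complete. The probability of firing is $1/T_l$ times the contribution of this length to $y_i(t)$, so it is at most $Y/T_l$. By Fact~\ref{fact:ko}, $\tO(\sqrt{T_l})$ tests estimate it to within $1/(2\ell T_l)$. Each test costs $\tO(\sqrt{2^l/\tau})$. Summing the contributions and subtracting $1/2$, we obtain
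\[
\tilde y\in[y_i(t)-1,\ y_i(t)]
\]
with probability $1-\eta$, at cost $\tO(\sqrt{T/\tau})=\tO(1/\sqrt\rho)$.

\emph{Monitor.} Let $L=10\ln(1/\eta)$. For each block $I$ that ends at the current time $t$, do the following. Write $n_I=\sum_ia_{i,I}$.
\begin{enumerate}
\item Let $\mathcal P_1$ draw a uniform pair and return it if its test on $I$ fires. Amplify $\mathcal P_1$ by Lemma~\ref{lem:amp} with $H=n$. The resulting factor is $h_1=\Theta(n/(1+n_I))$.
\item Let $\mathcal P_2$ run the amplified $\mathcal P_1$. If this returns $i$, then $\mathcal P_2$ computes $\tilde y$. It returns $(i,\tilde y)$ if $i$ owns a marked ticket of some level $j$ with $j\Lambda\le\tilde y$.
\item Amplify $\mathcal P_2$ with $H=H_2=\lceil Ln/h_1\rceil$, obtaining a factor $h_2$. Run the amplified procedure $\lceil H_2/h_2\rceil$ times. For each returned $(i,\tilde y)$, open the marked tickets $(i,j,r)$ with $j\Lambda\le\tilde y$ that are not yet open.
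\end{enumerate}

We check correctness. The amplification factors are polynomially bounded, so for small $\eta$ an incorrect $\tilde y$ is returned with negligible probability. Hence only permitted tickets are opened. Now fix a marked ticket $(i,j,r)$. Suppose a block $I$ is processed at a time with $y_i(t)\ge j\Lambda+1$. Each run in step 3 then opens the ticket with probability at least $h_1h_2a_{i,I}/(10n)$. So the ticket remains closed with conditional probability at most $e^{-La_{i,I}/10}$. The indicator that it is closed, multiplied by $\exp(\frac L{10}\sum a_{i,I})$ with the sum over such blocks so far, is therefore a supermartingale. Once $y_i(t)\ge j\Lambda+2$, this sum is at least $1$. The probability that the ticket is still closed then is at most $e^{-L/10}=\eta$. A union bound over the tickets shows that \textsc{Monitor} is correct.

We now bound the cost. Let $r_I$ be the sum of $a_{i,I}$ over the pairs $i$ that own a marked ticket of some level $j$ with $j\Lambda\le y_i(t)$. The procedure $\mathcal P_2$ returns something with probability at most $h_1(r_I+\eta n)/n\le h_1(1+r_I)/n$. Hence $H_2/h_2=\tO(1+r_I)$, and step 3 makes $\tO(\sqrt{H_2(1+r_I)})$ uses of $\mathcal P_2$. Each use costs $\tO(\sqrt{h_1|I|/\tau}+1/\sqrt\rho)$. Since $H_2=\tO(n/h_1)=\tO(1+n_I)$, the block $I$ costs
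\[
\tO\bigg(\sqrt{1+r_I}\,\Big(\sqrt{\frac{n|I|}\tau}+\sqrt{\frac{1+n_I}\rho}\Big)\bigg),
\]
which also covers step 1. By Lemma~\ref{lem:net}, at most $R'$ pairs ever contribute to an $r_I$, and all scores are less than $Y$. Therefore
\[
\sum_I(1+r_I)\le2T+R'Y=\tO(d),\qquad\sum_I(1+n_I)\le2T+nY=\tO(n),\qquad\sum_I\frac{|I|}\tau\le\frac\ell{2\rho}.
\]
By the Cauchy--Schwarz inequality, all calls to \textsc{Monitor} together cost $\tO(\sqrt{nd/\rho})$.

For small enough $\eta$, all these failures have total probability at most $\delta/4$. The claim follows from Theorem~\ref{thm:conv} and $1/\rho=\tO(\Gamma^3/\epsilon^2)$.
\end{proof}

In the Euclidean setting of~\cite{AN,AL}, the number of features can be reduced first.

\begin{corollary}\label{cor:euclid}
Let $\kappa=\min\{k,SA,\Gamma^2/\epsilon^2\}$. Apprenticeship learning in the $\ell_2$-norm can be solved with probability $2/3$ using $\tO\big((\sqrt{SA(S+\kappa)}+(S+\kappa)\sqrt b)\,\Gamma^{3/2}/\epsilon\big)$ quantum queries.
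\end{corollary}
\begin{proof}
The set $E=2\operatorname{conv}\{\pm\phi_i\}$ contains all $\phi_i$ and all vectors $(1-\gamma)(\mu(\pi)-\mu_E)$. Its Gaussian width is $O(\sqrt{\log n})$. Let $W$ be a $k'\times k$ matrix of independent $N(0,1/k')$ entries. The matrix deviation inequality~\cite{LMPV} gives
\[
\E\sup_{y\in E}\big|\|Wy\|_2-\|y\|_2\big|=O\big(\sqrt{\log(n)/k'}\big).
\]
For a suitable $k'=O(\alpha^{-2}\log n)$, the supremum is at most $\alpha/2$ with probability $0.9$. If $k\le k'$, apply Theorem~\ref{thm:quantum} directly. Otherwise apply it to the features $W\phi_i/2$ and the target $\{W\mu_E/2\}$, with accuracy $\epsilon/4$ and $\delta=0.1$. The output has $\|\mu(\pi)-\mu_E\|_2\le\epsilon/2+\Gamma\alpha/2=\epsilon$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
For one reward, a good policy needs one good action in each state. Features can force the apprentice to find about $S+k$ good actions.

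\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\gamma\ge1/2$, $\epsilon\le c\Gamma$ and $B\ge2$. Put $\kappa=\min\{k,SA\}$ for the $\ell_1$-norm, and $\kappa=\min\{k,SA,\Gamma^2/\epsilon^2\}$ for the $\ell_2$-norm. An algorithm that is given $\mu_E$ and solves apprenticeship learning with probability $2/3$ needs
\[
\Omega\big(\sqrt{SA(S+\kappa)}\,\Gamma^{3/2}/\epsilon\big)\ \text{quantum queries},\qquad\text{or}\qquad\Omega\big(SA\Gamma^3/\epsilon^2\big)\ \text{classical queries}.
\]
This holds even if the features are known and the output may be a history-dependent policy.
\end{theorem}
\begin{proof}
\emph{The instances.} One state is an absorbing sink with zero features. The initial distribution is uniform on the other $S-1$ states, which we call working states. Let
\[
h=\max\Big\{1,\Big\lfloor\frac{\min\{k-1,\ (S-1)A/2,\ 10^{-7}\alpha^{-2}\}}{S-1}\Big\rfloor\Big\},
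\]
where the term $10^{-7}\alpha^{-2}$ is omitted for the $\ell_1$-norm. In each working state, form $h$ disjoint groups of $A_0=\lfloor A/h\rfloor\ge2$ actions. The number of groups is $G=(S-1)h=\Omega(S+\kappa)$, and $GA_0=\Omega(SA)$.

Each group $u$ has a hidden special action $z_u$, chosen uniformly and independently. All other actions are ordinary. Let $\beta=8000\alpha$, and choose $c$ so that $2\beta\le10^{-3}$. An ordinary action moves to the sink with probability $1-\gamma$, and a special action with probability $(1-\beta)(1-\gamma)$. Otherwise the state does not change.

The first feature equals $1/2$ on all working states. If $h\ge2$, then $G\le k-1$, and each group has a further feature equal to $1/2$ on its own pairs. All other feature values are zero. In each working state, the expert plays the special action of a uniformly random group of that state. So $\mu_E$ does not depend on $z$.

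\emph{A correct output reveals most of $z$.} Let $\nu$ be the occupancy measure of a correct output. Let $W$ be its mass on working states, $W_o$ the part of $W$ on ordinary actions, and $\nu_u$ its mass on group $u$. Applying~\eqref{eq:flow} to the indicator of the working states gives
\[
W=W_E(1-\gamma\beta W_o),\qquad W_E=\frac1{1+\gamma-\gamma\beta}\ge\frac12,
\]
where $W_E$ is the expert's mass. The first feature forces $|W-W_E|\le2\alpha$, so $W_o\le8\alpha/\beta=10^{-3}$.

We also have $\sum_u(\frac1{2G}-\nu_u)_+\le10^{-3}$. For $h=1$, \eqref{eq:flow} shows that every working state has mass at least $1/(2G)$. For $h\ge2$, the group features bound $\sum_u|\nu_u-W_E/G|$ by $2\alpha$ in the $\ell_1$ case and by $2\alpha\sqrt G$ in the $\ell_2$ case.

Without queries, we can compute the occupancy measure $\nu'$ of the same policy in the MDP where all actions are ordinary. The two trajectories can be coupled so that they separate with probability at most $\beta(1-\gamma)$ per step. Hence $\|\nu-\nu'\|_1\le2\beta\le10^{-3}$. Let $\hat z_u$ maximize $\nu'$ in group $u$. If $\hat z_u\ne z_u$, then $\nu_u$ is at most twice the ordinary mass of the group plus the group's share of $\|\nu-\nu'\|_1$. Summing over these groups shows that their number, divided by $2G$, is at most $4\cdot10^{-3}$. Taking the success probability into account,
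\begin{equation}\label{eq:guess}
\frac1G\sum_u\Pr[\hat z_u=z_u]\ge0.6 .
\end{equation}

\emph{Quantum bound.} At a working pair $(s,a)$, let $\mathcal O_P$ prepare $\ket s$ and rotate it towards the sink state by the appropriate angle. The angles for special and ordinary actions differ by at most $\omega=\beta\sqrt{1-\gamma}$. Let $\Psi_z$ be the current state of the algorithm, with measurements deferred. Let $z^u$ be $z$ with coordinate $u$ drawn again independently, and put
\[
P=\sum_u\E\|\Psi_z-\Psi_{z^u}\|^2 .
\]
Initially $P=0$. On input $z^u$, the guess for group $u$ equals $z_u$ with probability $1/A_0\le1/2$. By~\eqref{eq:guess}, the final distances $\|\Psi_z-\Psi_{z^u}\|$ are at least $0.1$ on average, so finally $P\ge G/100$.

The oracles for $z$ and $z^u$ differ on at most two pairs, by at most $\omega$ in norm. Let $\Pi_i$ project the query register onto the pair $i$. By the symmetry between $z$ and $z^u$, one query increases $P$ by at most
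\[
4\omega\sum_u\E\,\|\Pi_{z_u}\Psi_z\|\,\|\Pi_{z_u}\Psi_{z^u}\|\le\frac{4\omega}{\sqrt{A_0}} .
\]
The last step is the Cauchy--Schwarz inequality. We used $\sum_u\|\Pi_{z_u}\Psi_z\|^2\le1$, and $\sum_u\E\|\Pi_{z_u}\Psi_{z^u}\|^2\le1/A_0$, which holds because $z_u$ is independent of $z^u$. The number of queries is thus at least $G\sqrt{A_0}/(400\omega)=\Omega(\sqrt{SA\cdot G}\,\Gamma^{3/2}/\epsilon)$.

\emph{Classical bound.} Suppose the algorithm makes $Q\ge1$ queries. For each $u$, consider the version that stops and guesses arbitrarily rather than exceed $100Q/G$ queries to group $u$. On average over $u$, it stops with probability at most $0.01$, so it finds $z_u$ with probability at least $0.59$.

Run the same version on the MDP in which group $u$ has no special action. There its guess and its queries are independent of $z_u$. It finds $z_u$ with probability $1/A_0\le1/2$, and queries that pair at most $100Q/(GA_0)$ times in expectation. Each such query adds $O(\omega^2)$ to the relative entropy between the two runs. Pinsker's inequality gives $0.09\le O\big(\sqrt{\omega^2Q/(GA_0)}\big)$. Hence $Q=\Omega(SA\Gamma^3/\epsilon^2)$.
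\end{proof}

\section{Conclusion}\label{sec:conclusion}
We gave one algorithm for apprenticeship learning with a classical and a quantum implementation. For $\gamma\ge1/2$, $\epsilon\le c\Gamma$ and $B\ge2$, and in the $\ell_1$- and $\ell_2$-norms, the classical query complexity is $\tilde\Theta(SA\Gamma^3/\epsilon^2)$. If in addition $B$ is bounded or $A\ge S+k$, the quantum query complexity is $\tilde\Theta(\sqrt{SA(S+\kappa)}\,\Gamma^{3/2}/\epsilon)$, with $\kappa$ as in Theorem~\ref{thm:lower}. In terms of queries, the speedup in the number of actions therefore does not have to be paid for in the horizon or the accuracy.

Two questions remain. The first is whether the term $d\sqrt b$ can be removed for dense transitions with few actions. It comes only from drawing explicit estimates of $\tO(d)$ transition distributions. The second is whether the running time can be brought close to the query count. Our algorithm computes means of log-concave densities between queries, and we have not accounted for that work.

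\end{document}
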